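\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}

\begin{document}

\title{A Short Proof of Order Optimality for\\ Coded Caching with Heterogeneous Cache Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that, for $K$ users with arbitrary cache sizes and $N\geq K$ large contents of equal size, decentralized coded caching with zero padding needs at most $4$ times the optimal worst-case traffic volume. This contains the factor-$12$ theorem of Wang, Li, Tian and Liu.
\end{abstract}

\section{Introduction}\label{sec1}

In coded caching, users fill their caches before their requests are known, and a server later broadcasts combinations of bits that serve several users at once. Maddah-Ali and Niesen~\cite{MN1,MN2} showed that, for caches of equal size, even independent random placement brings the traffic volume within a constant factor of the optimum.

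Wang, Li, Tian and Liu~\cite{WLTL} extended this to caches of different sizes. Their scheme pads segments with zeros before combining them. Their main result~\cite[Theorem~4]{WLTL} states that, for $K$ users and $N\geq K$ contents, its worst-case traffic volume $R$ and the optimum $R^*$ satisfy $R\leq 12R^*$. They describe the proof as a division into $15$ cases, organized around the size of the best cut in a cut-set bound, and defer the details to a technical report.

Two questions arise. Is it necessary to locate the best cut? And which property of the cache sizes keeps the gap bounded?

We show that one inequality answers both. For every $s\leq\min\{K,R+1\}$, the $s$ smallest cache sizes add up to at most a fraction $s/(R+1)$ of the library. The proof is a telescoping sum. The single cut with $s=\lceil R/2\rceil$ then gives
\[
R\leq 4R^*
\]
under the hypotheses of~\cite{WLTL}, with no division into parameter regimes. We also derive the cut-set bound and the formula for $R$, each in one paragraph. The argument thus rests only on basic entropy inequalities and the law of large numbers.

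Section~\ref{sec2} fixes the model, and Section~\ref{sec3} reviews earlier work and motivates the inequality. Section~\ref{sec4} contains the whole proof. Section~\ref{sec5} draws two further consequences for $K\leq N$: a gap of $6$ to the particular lower bound used in~\cite{WLTL}, and the refinement $R\leq 2(1+K/N)R^*$. Section~\ref{sec6} concludes.

\section{Model and Problem Statement}\label{sec2}

\subsection{Service Model}

We use the model of~\cite{WLTL}. A server holds independent contents $W_1,\ldots,W_N$, each uniform on $\{0,1\}^F$, and reaches $K\leq N$ users over an error-free broadcast link. The cache set $\mathcal{M}=\{M_1,\ldots,M_K\}$ consists of real numbers, indexed so that $0\leq M_1\leq\cdots\leq M_K\leq N$.

During \emph{placement}, user $k$ stores $\lfloor M_kF\rfloor$ bits $Z_k$, which may be any function of the contents. During \emph{delivery}, the requests $d=(d_1,\ldots,d_K)$ are announced and the server broadcasts a signal $X$. User $k$ must recover $W_{d_k}$ from $X$ and $Z_k$. A scheme may use random seeds that are independent of the contents and known to all parties. All entropies below are conditioned on these seeds.

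\subsection{Problem Statement}

\begin{definition}(Traffic volume)
A scheme $\mathfrak{F}$ \emph{achieves} $r$ if, for every $d$, with probability tending to $1$ as $F\to\infty$, the signal has at most $rF$ bits and all users decode correctly. The infimum of such $r$ is $R_{\mathfrak{F}}(\mathcal{M},N,K)$. The infimum over all schemes is $R^*=R^*(\mathcal{M},N,K)$.
\end{definition}

\begin{definition}(Order optimality)
A scheme $\mathfrak{F}$ is \emph{order optimal} if $R_{\mathfrak{F}}\leq CR^*$ for one constant $C$ and all $\mathcal{M}$, $N$ and $K\leq N$.
\end{definition}

If a scheme achieves $r$, we may truncate its signals at $rF$ bits, and the error probability still vanishes. By Fano's inequality~\cite{CT},
\begin{equation}\label{eq:fano}
H(X)\leq rF+o(F),\qquad H(W_{d_k}|X,Z_k)=o(F).
\end{equation}
These estimates are uniform over the finitely many $d$ and $k$.

Throughout, we write
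\[
q_k=\frac{M_k}{N},\qquad Q_s=\sum_{k=1}^{s}q_k,\qquad P_s=\prod_{k=1}^{s}(1-q_k),
\]
with $P_0=1$.

\section{Preliminary and Motivation}\label{sec3}

\subsection{Related Works}

Three lines of work bear on this paper. The first concerns equal caches. There the optimal trade-off was characterized within a factor of $12$ in~\cite{MN1,MN2}, and later within $4.7$~\cite{WLG}, $4$~\cite{GR}, $2.315$~\cite{WBW} and $2.00884$~\cite{YMA}. For equal caches, the cut-set bound in the form we use is part of a theorem of Wang, Saeedi Bidokhti and Wigger~\cite[Theorem~1]{WBW}. They prove it by averaging over requests and applying Han's inequality.

The second line concerns unequal caches. The closest work is~\cite{WLTL}, to which the zero-padding scheme, the formula for its traffic volume and the order optimality theorem are due. Amiri, Yang and G\"und\"uz~\cite{AYG} improve the delivery for $K>N$ and tighten the lower bound. Further converses and centralized schemes appear in~\cite{BWY,IZY}. We know of no other proof of the theorem of~\cite{WLTL} for arbitrary cache sets. We have not seen the technical report cited there, so our comparison is with the outline in~\cite{WLTL}.

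The third line is reliability theory. A lifetime with increasing hazard rate and mean $\mu$ has cumulative hazard at most $t/\mu$ at each time $t<\mu$; see Barlow and Proschan~\cite[Ch.~2]{BP}. Lemma~\ref{lem:key} is a discrete form of this classical fact. Our contribution is to observe that it applies to the traffic formula and replaces the case analysis.

\subsection{Motivation}

We will see that the scheme sends $R=P_1+\cdots+P_K$, whereas every scheme must send at least $s(1-Q_s)$. To compare the two we need an upper bound on $Q_s$ in terms of $R$.

\textbf{Example 1} (Equal caches) If every $q_k$ equals $q>0$, the geometric series gives $R+1\leq 1/q$. Hence $Q_s\leq s/(R+1)$, and taking $s$ near $R/2$ yields a lower bound of about $R/4$.

\textbf{Example 2} (Empty and full caches) As in~\cite{WLTL}, let half the users have $q_k=0$ and the other half $q_k=1$. Then $R=Q_K=K/2$, so $Q_s\leq s/(R+1)$ fails at $s=K$ once $K>2$. It still holds for $s\leq R+1$, with equality at $s=R+1$.

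The inequality therefore cannot hold for all $s$ in general. It does always hold for $s\leq R+1$, and this range contains the cut we need.

\section{Fundamental Bound and Order Optimality}\label{sec4}

\subsection{Information-theoretical Lower Bound}

\begin{theorem}(Cut-set bound)\label{thm:cut}
For every ordered cache set and every integer $1\leq s\leq\min\{K,N\}$,
\[
R^*\geq s(1-Q_s).
\]
\end{theorem}
\begin{IEEEproof}
Take a scheme that achieves $r$. Put $Z=(Z_1,\ldots,Z_s)$ and $h_n=H(W_n|Z,W_1,\ldots,W_{n-1})$. By the chain rule,
\[
\sum_{n=1}^{N}h_n\geq NF-H(Z)\geq NF(1-Q_s).
\]
Let $S$ index the $s$ largest $h_n$, and let users $1,\ldots,s$ request the $s$ contents $W_S=(W_n)_{n\in S}$. The other requests are arbitrary. Then
\begin{align*}
sF(1-Q_s)&\leq\sum_{n\in S}h_n\leq H(W_S|Z)\\
&\leq H(X)+H(W_S|X,Z)\leq rF+o(F).
\end{align*}
The second step drops the conditioning on contents outside $S$, and the last is~\eqref{eq:fano}. Divide by $F$ and let $F\to\infty$.
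\end{IEEEproof}

\subsection{Coded Caching Scheme}

The scheme $\mathfrak{F}_o$ of~\cite{WLTL} works as follows.

\emph{Placement.} Independently for each $k$ and $n$, user $k$ stores a uniformly random set of $\lfloor q_kF\rfloor$ bits of $W_n$.

\emph{Delivery.} For $k\in U\subseteq\{1,\ldots,K\}$, let $V_{k,U}$ consist of the bits of $W_{d_k}$ stored by exactly the users in $U\setminus\{k\}$. For each nonempty $U$, the server pads the segments $V_{k,U}$, $k\in U$, with zeros to the length of the longest, and sends their XOR.

A user $k\in U$ stores all these segments except $V_{k,U}$, and so recovers that one. Every bit of $W_{d_k}$ that user $k$ lacks lies in some $V_{k,U}$, so all users decode.

\begin{theorem}(Traffic volume~\cite[Theorem~3]{WLTL})\label{thm:rate}
For every ordered cache set,
\[
R:=R_{\mathfrak{F}_o}(\mathcal{M},N,K)=\sum_{i=1}^{K}P_i.
\]
\end{theorem}
\begin{IEEEproof}
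For any requests, the law of large numbers shows that $|V_{k,U}|/F$ converges in probability to
\[
v_{k,U}=(1-q_k)\prod_{j\in U\setminus\{k\}}q_j\prod_{j\notin U}(1-q_j).
\]
For $i<k$ we have $(1-q_i)q_k\geq(1-q_k)q_i$, so $v_{k,U}$ is largest at $k=\min U$. The sets $U$ with minimum $i$ therefore contribute
\[
\sum_{U:\,\min U=i}v_{i,U}=P_i\prod_{j>i}\bigl(q_j+(1-q_j)\bigr)=P_i.
\]
Now sum over $i$.
\end{IEEEproof}

\subsection{Size of the Smallest Caches}

\begin{lemma}(Traffic bounds the smallest caches)\label{lem:key}
For every ordered cache set and every integer $1\leq s\leq\min\{K,R+1\}$,
\[
Q_s\leq\frac{s}{R+1}.
\]
\end{lemma}
\begin{IEEEproof}
Put $q_{K+1}=1$, so that $P_{K+1}=0$. Since $q_iP_{i-1}=P_{i-1}-P_i$, we have
\[
\sum_{i=1}^{K+1}q_iP_{i-1}=1,\qquad\text{while}\qquad\sum_{i=1}^{K+1}P_{i-1}=R+1.
\]
The difference $q_i-q_s$ is nonpositive for $i\leq s$ and nonnegative for $i>s$, and $0\leq P_{i-1}\leq1$. Hence
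\[
1-(R+1)q_s=\sum_{i=1}^{K+1}(q_i-q_s)P_{i-1}\geq\sum_{i=1}^{s}(q_i-q_s).
\]
Rearranging, and using $s\leq R+1$ and $q_s\geq Q_s/s$, we get
\[
1\geq Q_s+(R+1-s)q_s\geq\frac{R+1}{s}\,Q_s,
\]
as required.
\end{IEEEproof}

To see the link with~\cite{BP}, fix a bit and let $T$ be the first user who stores it, counting the server as user $K+1$. In the limit of large $F$, the ``lifetime'' $T$ has mean $R+1$, nondecreasing hazard rate $q_i$ and cumulative hazard $Q_s$.

\subsection{Order Optimality Analysis}

\begin{theorem}(Order optimality of $\mathfrak{F}_o$)\label{thm:main}
For $N$ contents, $K\leq N$ users and every cache set $\mathcal{M}$,
\[
R_{\mathfrak{F}_o}(\mathcal{M},N,K)\leq 4R^*(\mathcal{M},N,K).
\]
\end{theorem}
\begin{IEEEproof}
We may assume $R>0$. Let $s=\lceil R/2\rceil$, so that $1\leq s\leq K$ because $R\leq K$. The numbers $s$ and $R+1-s$ are both at least $R/2$, and the larger is at least $(R+1)/2$. By Theorem~\ref{thm:cut} and Lemma~\ref{lem:key},
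\[
R^*\geq s(1-Q_s)\geq\frac{s(R+1-s)}{R+1}\geq\frac{R}{4},
\]
which is the claim.
\end{IEEEproof}

This proves~\cite[Theorem~4]{WLTL}, with $4$ in place of $12$.

The hypothesis $K\leq N$ served only to ensure $s\leq N$. If $K>N$, the same proof with $\min\{R,N\}$ in place of $R$ gives $\min\{R,N\}\leq4R^*$. So the factor $4$ persists if the server broadcasts the whole library whenever that is cheaper.

\section{Further Theoretical Analysis}\label{sec5}

The results of this section are not needed for Theorem~\ref{thm:main}. Each combines Lemma~\ref{lem:key} with a different lower bound.

\subsection{Gap to the Rounded Cut-set Bound}

The gap in~\cite{WLTL} is measured against
\[
R^c=\max_{1\leq s\leq K}\left\{s-\frac{NQ_s}{\lfloor N/s\rfloor}\right\},
\]
which is at most the bound of Theorem~\ref{thm:cut} because of the rounding. We recover that comparison too.

\begin{theorem}(Gap to $R^c$)\label{thm:rounded}
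For $K\leq N$ and every cache set, $R\leq6R^c$.
\end{theorem}
\begin{IEEEproof}
If $R\leq4$, Lemma~\ref{lem:key} with $s=1$ gives $R^c\geq R/(R+1)\geq R/5$. Otherwise let $s=\lceil R/4\rceil$, so that $2\leq s\leq R\leq K\leq N$. Then
\[
\frac{s\lfloor N/s\rfloor}{N}\geq1-\frac{s-1}{N}\geq1-\frac{s-1}{R}\geq\frac{R+1-s}{R+1}.
\]
With Lemma~\ref{lem:key} this gives $R^c-R/6\geq g(R)$, where
\[
g(x)=s-\frac{s^2}{x+1-s}-\frac{x}{6}.
\]
The function $g$ is concave on $[4s-4,4s]$, and this interval contains $R$. Its values at the endpoints are $\frac{s-2}{3(s-1)}\geq0$ and $\frac{s}{3(3s+1)}>0$. Hence $g(R)\geq0$.
\end{IEEEproof}

\subsection{A Smaller Gap for Many Contents}

No constant below $4$ can be obtained from Theorem~\ref{thm:cut} alone. Indeed, if all $q_k=q>0$, then $s(1-Q_s)\leq1/(4q)$, while $R\to(1-q)/q$ as $K=N\to\infty$, and $q$ may be arbitrarily small. To do better we let the users decode one after another, a technique taken from~\cite[Lemma~7]{WBW} and~\cite[Lemma~2]{YMA}.

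\begin{theorem}(Refined gap)\label{thm:refined}
For $K\leq N$ and every cache set,
\[
R\leq2\left(1+\frac{K}{N}\right)R^*.
\]
\end{theorem}
\begin{IEEEproof}
Assume $R>0$, let $s=\lceil R\rceil\leq K$, and take a scheme that achieves $r$. For $k=1,\ldots,s$ in turn, put
\[
Y_k=(Z_1,\ldots,Z_k,W_{d_1},\ldots,W_{d_{k-1}})
\]
and choose $d_k$ to maximize $a_k=H(W_{d_k}|Y_k)$. Fix the remaining requests arbitrarily, and let $X$ be the signal sent.

By~\eqref{eq:fano},
\[
H(Y_k)\leq H(X,Z_1,\ldots,Z_k)+o(F)\leq(r+NQ_k)F+o(F).
\]
The choice of $d_k$ gives
\[
Na_k\geq H(W_1,\ldots,W_N|Y_k)\geq NF-H(Y_k),
\]
so $a_k\geq(1-Q_k-r/N)F-o(F)$.

On the other hand, \eqref{eq:fano} also gives
\[
a_k=H(X|Y_k)-H(X|Y_k,W_{d_k})+o(F).
\]
For $k<s$ we have $H(X|Y_k,W_{d_k})\geq H(X|Y_{k+1})$, so telescoping gives $\sum_k a_k\leq rF+o(F)$. Combine the two estimates, let $F\to\infty$ and apply Lemma~\ref{lem:key}:
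\begin{align*}
\left(1+\frac{s}{N}\right)r&\geq\sum_{k=1}^{s}(1-Q_k)\geq s-\frac{s(s+1)}{2(R+1)}\\
&=\frac{R}{2}+\frac{(s-R)(R+1-s)}{2(R+1)}\geq\frac{R}{2}.
\end{align*}
Since $s\leq K$, the theorem follows.
\end{IEEEproof}

\section{Conclusion and Open Problems}\label{sec6}

For $K\leq N$, the zero-padding scheme is order optimal because a large traffic volume forces many caches to be small. Choosing the cut from the traffic volume turns this observation into a gap of $4$. Two questions remain.
\begin{itemize}
\item What is the best constant in Theorem~\ref{thm:main}? It is at least $3/2$, since $K=N=2$ and $M_1=M_2=1$ give $R=3/4$ and $R^*=1/2$~\cite{MN1}.
\item For equal caches, the trade-off is known within a factor of $2.00884$ for all $K$ and $N$~\cite{YMA}. Theorem~\ref{thm:refined} reaches this factor for arbitrary cache sets only when $K/N$ is small. Can that restriction be removed?
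\end{itemize}

\end{document}
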